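\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Propn}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\begin{document}

\title{The Exact Error Exponent of an Adaptive\\ Sequential Monte Carlo Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential Monte Carlo (SMC) samplers for a fixed parameter take in observations one at a time, and refresh their $M$ particles with a few Metropolis--Hastings steps whenever the effective sample size is low. This paper determines the error of such a sampler on long data sequences. The move times, the proposal moments and the choice of kernel are all learnt from the particles. For regular models the error in posterior probabilities is shown to be $M^{-\min\{1/2,\,B/A\}+o(1)}$, where $A$ is the mean information gained between moves and $B$ is minus the mean log--probability that a particle stays put during a move. Both constants are explicit and depend on the model only through its dimension. One step per move therefore always gives consistency, but the Monte Carlo rate is lost at a sharp threshold. For one optimally scaled random walk step, the critical resampling level tends to about $0.34M$ as the dimension grows. Selecting kernels by square jumping distance can strictly worsen the exponent, but never does so if a moment--matched independence kernel is among the candidates.
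\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) is a standard way to follow the posterior of a fixed parameter as data accumulate. In the iterated batch importance sampling (IBIS) algorithm of \cite{chopin2002}, which builds on \cite{gilks2001}, particles are reweighted by each new observation. When the weights become uneven, the particles are resampled and moved by an MCMC kernel fitted to the current sample. \cite{ft2010} added a selection mechanism, under which kernels that produce larger jumps are used more often at the next move.

The appeal of these methods is that a move is short, often a single Metropolis--Hastings step. It is not obvious that this is enough. With $n$ observations and $d$ parameters, the posterior occupies a fraction of order $n^{-d/2}$ of the prior. Once $n^{d/2}$ exceeds the number of particles, $M$, the initial sample is of little use and everything depends on the moves. \cite{chopin2004} showed that without moves the Monte Carlo variance, relative to the posterior variance, grows polynomially in $n$. He argued informally that moves at geometrically spaced times should prevent this \citep{chopin2002,chopin2004}.

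The available theory answers different questions. Laws of large numbers and central limit theorems for adaptive kernels \citep{beskos2016} and adaptive resampling times \citep{delmoral2012} fix the number of targets and let $M\to\infty$. Stability bounds for non--adaptive samplers require either slowly changing targets \citep{whiteley2012} or enough mixing in each move to offset the reweighting \citep{schweizer2012}. \cite{marion2018} obtain finite sample bounds that allow an adaptive sequence of targets, provided each move runs for a mixing time at a precision that increases with $M$; see also \cite{lefay2026} for recent complexity bounds. These are sufficient conditions for accuracy, and they do not say what happens when the moves are shorter. The theorem of \cite{ft2010} concerns the tuning parameter in an infinite population, assumes that the jumping distance curves converge, and does not bound the error of the output.

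The aim of this paper is to find the true order of that error, for the adaptive algorithm with any fixed number of steps per move and with $M\le n^{d/2}$. Upper and lower bounds with the same exponent are proved. The exponent is always positive, but it can be less than the value $1/2$ suggested by the central limit theorem. It is determined by the rejection probability of the selected kernel and by the Kullback--Leibler divergence between successive targets. No spectral gap or mixing time enters.

Three ingredients have precedents. The error is expanded by the usual telescoping sum \citep{delmoral2004}. The drift functions are close to the negative powers of the target used by \cite{roberts1996}. The role of the Kullback--Leibler divergence parallels its role in importance sampling \citep{chatterjee2018}.

The model and the algorithm are described in Sections \ref{sect:model} and \ref{sect:alg}. Section \ref{sect:theory} contains the main theorem, and Section \ref{sect:results} gives its consequences for tuning. A discussion follows, and the longer proofs are in the appendices.

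\section{Model}\label{sect:model}

Let $\Theta\subset\real^d$ be compact and convex, with non--empty interior. The true value $\theta^*$ is drawn from a prior $\pi(\theta)$ on $\Theta$. Given $\theta^*$, the observations $y_1,y_2,\ldots$ are independent with density $\pi(y|\theta^*)$. The targets are the posteriors $\pi_t(\theta)=\pi(\theta|y_{1:t})$. The following regularity conditions are assumed throughout.
\begin{description}
\item[(R1)] The prior density is positive and Lipschitz on $\Theta$.
\item[(R2)] The function $\ell(\theta;y)=\log\pi(y|\theta)$ is finite and three times continuously differentiable in $\theta$ on a neighbourhood of $\Theta$. Its derivatives of orders one to three are bounded by a function $\bar\ell(y)$ with $\sup_{\theta\in\Theta}\E_\theta[\bar\ell(Y)^4]<\infty$.
\item[(R3)] Under each $\theta\in\Theta$ the score $\nabla\ell(\theta;Y)$ has mean zero and covariance $\mathcal I(\theta)=-\E_\theta[\nabla^2\ell(\theta;Y)]$. There is a $c>0$ such that $\E_\theta[\ell(\theta;Y)-\ell(\theta';Y)]\ge c|\theta-\theta'|^2$ for all $\theta,\theta'\in\Theta$.
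\end{description}
The last inequality expresses identifiability and non--singular information. Log--concavity is not required.

\subsection{MCMC}

A finite list of Metropolis--Hastings kernels is given, indexed by $i$. Each uses estimates $\hat\theta$ and $\hat\Sigma$ of the target mean and covariance, and proposes from one of
\begin{align*}
&\N(\theta,\ h_i^2\hat\Sigma), && h_i>0,\\
&\N\big(\hat\theta+(1-h_i^2)^{1/2}(\theta-\hat\theta),\ h_i^2\hat\Sigma\big), && 0<h_i\le1.
\end{align*}
These are the random walk and Liu/West proposals of \cite{ft2010}, the latter derived from \cite{liuwest2001}. Proposals outside $\Theta$ are rejected. The \emph{reward} for proposing $\tilde\theta$ from $\theta$ is the acceptance probability multiplied by $(\tilde\theta-\theta)^T\hat\Sigma^{-1}(\tilde\theta-\theta)$.

Suppose that kernel $i$ is applied to a standard Gaussian target, with the exact moments. Let $g_i$ be its expected reward in equilibrium, which is its expected square jumping distance (ESJD), and let $r^{(i)}(z)$ be its rejection probability at $z$. It is assumed that $g_i$ has a unique maximiser, $i^\star$, and $r^\star$ is written for $r^{(i^\star)}$. The list may consist of a single kernel.

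Throughout, $\xi\sim\N(0,I_d)$. A Liu/West kernel has $r^{(i)}\equiv0$. A random walk kernel has
\[
r^{(i)}(z)=1-\E\big[\min\{1,\exp(-h_iz^T\xi-h_i^2|\xi|^2/2)\}\big].
\]
This function is continuous, depends only on $|z|$ and tends to $1/2$ as $|z|\to\infty$. Considering the sign of $z^T\xi$ gives
\begin{equation}\label{eq:rbounds}
\tfrac12\big(1-\E[e^{-h_i^2|\xi|^2/2}]\big)\le r^{(i)}(z)\le1-\tfrac12\E[e^{-h_i^2|\xi|^2/2}].
\end{equation}

\subsection{Sequential Monte Carlo}

The target is represented by particles $\theta^{(j)}$ with weights $w^{(j)}$, for $j=1,\ldots,M$. Their effective sample size (ESS) is $(\sum_jw^{(j)})^2/\sum_j(w^{(j)})^2$. Let $\hat\pi_t$ be the normalised weighted empirical distribution at the end of iteration $t$. Its error will be measured by
\[
\Delta_t=\sup_H|\hat\pi_t(H)-\pi_t(H)|,
\]
where $H$ ranges over half--spaces. This is the largest error in the posterior distribution function of any linear combination of the parameters. It is affine invariant, so it does not shrink merely because the posterior concentrates.

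\section{The Adaptive SMC Sampler}\label{sect:alg}

The sampler is given in Algorithm \ref{alg:asmc}. It has three constants: an ESS level $\rho\in(0,1)$, a number of steps $m\ge1$ and an offset $a>0$. With $m=1$ it is the method of \cite{ft2010}, with linear weights, multinomial resampling, a finite set of tunings and no noise added to the tunings. If $\hat\Sigma$ is singular, the Metropolis--Hastings steps and the update of $p$ are skipped. No other safeguard is used.

\begin{algorithm}
\caption{The adaptive SMC sampler}
\label{alg:asmc}
\begin{algorithmic}[1]
\STATE Draw $M$ equally weighted particles from the prior. Let $p$ be a fixed distribution giving positive probability to each kernel.
\FOR{$t=1,\ldots,n$}
\STATE Multiply each $w^{(j)}$ by $\pi(y_t|\theta^{(j)})$.
\IF{the ESS is below $\rho M$}
\STATE Compute the weighted mean $\hat\theta$ and covariance $\hat\Sigma$.
\STATE Independently for $j=1,\ldots,M$: draw a point from the weighted sample and a label $i_j\sim p$; apply $m$ steps of kernel $i_j$ with target $\pi_t$; record the reward $\Lambda_j$ of the first step.
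\STATE Take the end points as the new particles, with equal weights.
\STATE Set $p(i)\propto\sum_j(a+\Lambda_j)\I(i_j=i)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sect:theory}

The effect of one cycle of reweighting and moving is summarised by two constants, introduced in Section \ref{sect:one}. The error after many cycles is found in Section \ref{sect:many}. Probabilities refer to the joint law of $\theta^*$, the data and the algorithm.

\subsection{Information and Rejection in One Cycle}\label{sect:one}

Let $W$ be a standard Brownian motion in $\real^d$, and for $0\le s<1$ define
\[
\psi(s,w)=-\frac d2\log(1-s^2)+\frac{|w|^2}{1+s},\qquad
\sigma=\inf\{s:\psi(s,W_s)\ge\log(1/\rho)\}.
\]
The constants are
\begin{equation}\label{eq:AB}
A=-\frac d2\E[\log(1-\sigma)],\qquad B=-m\,\E[\log r^\star(\xi)],\qquad\beta=\frac BA.
\end{equation}
If $i^\star$ is a Liu/West kernel then $B=\beta=\infty$.

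To interpret $A$, standardise the posterior at a move to be $\N(0,I_d)$. In the large sample limit it then evolves as $\N(W_s,(1-s)I_d)$, with relative ESS $\exp\{-\psi(s,W_s)\}$, so the next move occurs at $\sigma$. As shown in Appendix \ref{app:const}, $A$ is the expected Kullback--Leibler divergence of the new target from the old one.

\begin{Propn}\label{prop:const}
Let $\alpha=1-\E[r^\star(\xi)]$ be the Gaussian acceptance rate of kernel $i^\star$. Then
\[
\frac12\log\frac1\rho\le A\le\frac{1+\sqrt{1-\rho^{2/d}}}2\log\frac1\rho,\qquad B\ge-m\log(1-\alpha).
\]
For a random walk with $h=l/\sqrt d$ and $l$ fixed, as $d\to\infty$,
\[
\alpha\to\alpha_\infty=2\,\prob(\N(0,1)>l/2),\qquad
\beta\to\frac{2m\log(1-\alpha_\infty)}{\log\rho}.
\]
\end{Propn}
\textbf{Proof:} See Appendix \ref{app:const}.\qed

\subsection{The Error After Many Cycles}\label{sect:many}

The model and the constants of the algorithm are now fixed. Let $n\to\infty$, with $M=M_n$ satisfying
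\begin{equation}\label{eq:regime}
M\le n^{d/2},\qquad\frac{\log M}{(\log\log n)^K}\to\infty\quad\text{for every }K.
\end{equation}
The second condition allows $M$ to grow more slowly than every power of $n$.

\begin{Thm}\label{thm:main}
Under (R1)--(R3) and (\ref{eq:regime}), the output of Algorithm \ref{alg:asmc} satisfies
\[
\frac{\log\Delta_n}{\log M}\longrightarrow-\min\Big\{\frac12,\beta\Big\}\qquad\text{in probability}.
\]
In addition:
\begin{itemize}
\item[(a)] For each $b\in(0,\beta)$ there is a $C$ such that, with probability tending to one,
\[
\max_{t\le n}\Delta_t\le\exp\{(\log\log n)^C\}\,M^{-\min\{1/2,\,b\}}.
\]
\item[(b)] If $\beta<1/2$, the heaviest atom of $\hat\pi_n$ has mass $M^{-\beta+o_\prob(1)}$.
\item[(c)] The number of moves is $\{d/(2A)+o_\prob(1)\}\log n$, and the final value of $p(i^\star)$ tends to one in probability.
\end{itemize}
If the ESS rule is replaced by moves at times $t_1=1$ and $t_{k+1}=\lceil\lambda t_k\rceil$, for a fixed $\lambda>1$, the same conclusions hold with $A=(d/2)\log\lambda$.
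\end{Thm}
\textbf{Proof:} See Appendix \ref{app:main}.\qed

The following heuristic explains the exponent. After a move, the particle nearest to $\theta^*$ is about $M^{-1/d}$ posterior standard deviations from it. In each later cycle, resampling multiplies the number of its copies by about $e^A$, and a fraction of about $e^{-B}$ of the copies fail to move. This continues for about $(\log M)/A$ cycles, until the posterior has contracted to the scale of the original distance. The copies then have total mass $M^{-B/A}$. The ESS does not detect this, because it counts the copies as different particles. The upper bound shows that nothing else in the algorithm, including the feedback through its adaptation, has an effect of larger order than this and the usual sampling error.

\section{Results for Particular Kernels}\label{sect:results}

The sampler will be said to attain the Monte Carlo rate if $\Delta_n=M^{-1/2+o_\prob(1)}$.

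\begin{Cor}\label{cor:tuning}
In the setting of Theorem \ref{thm:main}, with the ESS rule and in any dimension:
\begin{itemize}
\item[(i)] The Monte Carlo rate is attained if $(1-\alpha)^{2m}\le\rho$.
\item[(ii)] If the list contains the Liu/West kernel with $h=1$, that kernel is selected, and the Monte Carlo rate is attained for every $\rho$ and $m$.
\item[(iii)] Fix $m$ and any random walk scaling $h_1$, such as the one with the largest ESJD. For all sufficiently small $\rho$ there is an $h_2<h_1$ such that the sampler using only $h_2$ attains the Monte Carlo rate, while the sampler that chooses between $h_1$ and $h_2$ has a strictly smaller exponent.
\end{itemize}
\end{Cor}
\textbf{Proof:} Part (i) follows from Proposition \ref{prop:const}, which gives $A<\log(1/\rho)\le2B$.

For (ii), a Liu/West kernel has $g=2d(1-\sqrt{1-h^2})$, which equals $2d$ at $h=1$. A random walk step of length $2v$ is accepted in equilibrium with probability $2\,\prob(\N(0,1)>v)$. By the Gaussian tail bound, its expected reward is at most $8v(2\pi)^{-1/2}e^{-v^2/2}<2$. Hence the kernel with $h=1$ is $i^\star$, and $\beta=\infty$.

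For (iii), $h_1$ has $\beta<1/2$ whenever $\rho<e^{-4B}$. As $h_2\to0$, its ESJD tends to zero and its acceptance rate tends to one. A small $h_2$ therefore satisfies (i), but loses the selection to $h_1$.\qed

Part (i) supports the practice, due to \cite{drovandi2011}, of choosing $m$ to make $(1-\alpha)^m$ small. It shows that the level $\sqrt\rho$ suffices for the exponent. Part (ii) agrees with the simulations of \cite{ft2010}, in which the selected Liu/West scalings were close to one.

By Proposition \ref{prop:const}, the boundary between the two phases converges as $d\to\infty$ to
\[
(1-\alpha_\infty)^{4m}=\rho.
\]
For one step at the acceptance rate $0.234$ of \cite{roberts1997}, the critical ESS level is about $0.34M$. For the common choice $\rho=1/2$, the critical acceptance rate is $1-2^{-1/4}\approx0.159$. Table \ref{tab:exp} gives some exponents.

\begin{table}[ht]
\centering
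\begin{tabular}{lccc}
Acceptance rate & $\rho=0.5$ & $\rho=0.3$ & $\rho=0.1$\\ \hline
0.05 & 0.15 & 0.09 & 0.04\\
0.10 & 0.30 & 0.18 & 0.09\\
0.234 & 0.50 & 0.44 & 0.23\\
0.50 & 0.50 & 0.50 & 0.50\\ \hline
\end{tabular}
\caption{\label{tab:exp}The limit of $\min\{1/2,\beta\}$ as $d\to\infty$ for one random walk step per move, computed from Proposition \ref{prop:const}.}
\end{table}

\section{Discussion}

For regular models, one Metropolis--Hastings step at each of $O(\log n)$ times gives a consistent sampler, even when the times and the kernels are learnt from the particles being moved. The rate is set by a competition between the information in the data, which duplicates particles, and accepted moves, which separate the duplicates. The ESJD favours long jumps, whereas the exponent depends only on whether a particle moves. This is why selection can be harmful in Corollary \ref{cor:tuning}(iii).

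The theorem concerns exponents in fixed dimension. The factors absorbed into $M^{o(1)}$ have not been optimised, and may be very large when $d$ is large or $h$ is small, so the result is not a recommendation to use very small steps. The lower bound is for $\Delta_n$, and is not claimed for each individual posterior expectation. Statements in probability average over the prior for $\theta^*$.

Several cases remain open. These include $M>n^{d/2}$, a continuum of tunings with added noise, and singular models such as overfitted mixtures, where the Gaussian limit behind (\ref{eq:AB}) is unavailable.

\appendix

\section{Proof of Proposition \ref{prop:const}}\label{app:const}

The first term of $\psi$ shows that $\sigma\le\sqrt{1-\rho^{2/d}}$. Optional stopping gives $\E|W_\sigma|^2=d\,\E\sigma$, so $A=\E[\kappa(\sigma,W_\sigma)]$, where
\[
\kappa(s,w)=\frac d2\{-s-\log(1-s)\}+\frac{|w|^2}2
\]
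is the Kullback--Leibler divergence of $\N(w,(1-s)I_d)$ from $\N(0,I_d)$. Comparing the power series of the logarithms gives $\psi/2\le\kappa\le(1+s)\psi/2$. Since $\psi(\sigma,W_\sigma)=\log(1/\rho)$, the bounds on $A$ follow. The bound on $B$ is Jensen's inequality.

Let $h=l/\sqrt d$. If $|z|^2/d\to1$, the log acceptance ratio at $z$ converges in distribution to $\N(-l^2/2,l^2)$. Hence $r^\star(\xi)\to1-\alpha_\infty$ in probability. By (\ref{eq:rbounds}), $r^\star$ is bounded away from zero uniformly in $d$. Bounded convergence gives $\alpha\to\alpha_\infty$ and $B\to-m\log(1-\alpha_\infty)$, while $A\to\frac12\log(1/\rho)$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The proof has six parts. Parts 1--4 show that the sampler remains accurate throughout the run, with some positive exponent. Part 5 uses this accuracy to obtain the sharp upper bound, and Part 6 proves the lower bounds.

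Let $n$ be large and put
\[
\zeta=\log\log n,\qquad\tau=\zeta^{20},\qquad\epsilon=1/(1000\tau),\qquad\bar T=\lceil3\tau\log n\rceil.
\]
Constants $c,C$ and terms $o(1)$ do not depend on $\theta^*$, the data or the index of a move. The symbol $\cL$ denotes a factor $\exp(\zeta^C)$, and $X\lesssim Y$ means $X\le\cL Y$. By (\ref{eq:regime}), $\cL=M^{o(1)}$. Note that $\log n$, $\bar T$ and $\cL^{1/\epsilon}$ are all $\lesssim1$. `With high probability' means with probability tending to one.

The algorithm is affine equivariant, so it can be described in the coordinates $x=\mathcal I(\theta^*)^{1/2}(\theta-\theta^*)$. Let $D(x)=\E_{\theta^*}[\ell(\theta^*;Y)-\ell(\theta;Y)]$. By (R2) and (R3), $c|x|^2\le D(x)\le C|x|^2$. The prior is given the time index $1/2$. Put
\[
U_t(x)=-\log\frac{\pi_t(x)}{\pi_t(0)},\qquad
Z_t=t^{-1/2}\sum_{j=1}^t\mathcal I(\theta^*)^{-1/2}\nabla\ell(\theta^*;y_j).
\]

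It is convenient to have only finitely many possible kernels. Whenever $\hat\Sigma\succeq n^{-2}I_d$, round $(\hat\theta,\hat\Sigma,p)$, in the original coordinates, to a grid of mesh $n^{-C}$, and use the rounded values for the random draws only. The log proposal densities on $\Theta\times\Theta$ are Lipschitz in these parameters, with a constant polynomial in $n$. For large $C$, the conditional law of each label, proposal and acceptance decision therefore changes by at most $n^{-d-2}$ in total variation. There are $O(nM)$ draws, so the law of the whole run changes by $o(1)$. The rounded algorithm is analysed from now on.

Let $t_1<\cdots<t_T$ be the move times. The initial draw counts as move $0$, with $t_0=1/2$. At move $k$, let $p_k$ be the distribution of labels, let $K_k$ be the $p_k$--mixture of the $m$--step kernels, and let $\eta_k$ be the empirical distribution of the new particles. Define
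\[
G_k=\pi_{t_k}/\pi_{t_{k-1}},\qquad c_k=\eta_{k-1}(G_k),\qquad Q_kf=G_kK_kf,\qquad\Phi_k=\eta_{k-1}Q_k/c_k,
\]
with $\Phi_0$ the prior. Let $\cF_k$ be generated by $\theta^*$, all the data, and the run up to just before the random draws of move $k$. Given $\cF_k$, the new particles are independent with law $\Phi_k$.

\subsection*{Part 1: The posteriors}

\begin{Lem}\label{lem:data}
There is an event $E$, determined by $\theta^*$ and $y_{1:n}$, with $\prob(E)\to1$, on which $\Theta$ contains the ball $|x|\le1/\zeta$ and the following hold at all times up to $n$:
\begin{align}
&|U_t-tD|\le\zeta\sqrt{tD}, && t\ge1/2,\label{eq:D1}\\
&|Z_t|\le\zeta,\quad\Big|U_t\Big(\frac z{\sqrt t}\Big)-\frac{|z|^2}2+z^TZ_t\Big|\le\frac{\zeta(1+|z|)^3}{\sqrt t}, && t\ge\tau,\label{eq:D2}\\
&|Z_u-Z_t|\le1/\zeta, && \tau\le t\le u\le(1+1/\tau)t.\label{eq:D3}
\end{align}
\end{Lem}
\textbf{Proof:} It suffices to fix an interior $\theta^*$. By (R2), the components of $\nabla\ell(\theta;\cdot)$, for $\theta\in\Theta$, form a Donsker class with a square integrable envelope \citep[Example 19.7]{vaart1998}. The centred partial sums of such a class are almost surely $O(\sqrt{t\log\log t})$, uniformly over the class \citep{dudley1983}. Integrating along the segment from $0$ to $x$ and using (R1) gives (\ref{eq:D1}), since $\sqrt\zeta=o(\zeta)$.

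Taylor's theorem gives (\ref{eq:D2}), using the law of the iterated logarithm for the first two derivatives at $0$ and the strong law for $\bar\ell$.

Because of the fourth moment condition, each coordinate of $\sqrt tZ_t$ can be coupled to a Brownian motion with error $o(t^{1/4})$ almost surely \citep{kmt1976}. A Brownian motion oscillates by more than $\zeta^{-2}\sqrt t$ on $[t,(1+3/\tau)t]$ with probability at most $C\exp(-c\zeta^{16})$. A union bound over $O(\tau\log n)$ such intervals gives (\ref{eq:D3}).\qed

Some consequences on $E$ will be used repeatedly. Integrating (\ref{eq:D1}) shows that $t^{-d/2}\pi_t$ lies between $e^{-C\zeta^2}$ and $e^{C\zeta^2}$ on the ball $|x|\le1/(2\zeta\sqrt t)$. Together with (\ref{eq:D1}), this gives, on $\Theta$,
\begin{equation}\label{eq:sandwich}
t^{d/2}e^{-(1+\epsilon)tD}\lesssim\pi_t\lesssim t^{d/2}e^{-(1-\epsilon)tD}.
\end{equation}
Let $\bar\theta_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$. Restricting integrals to these small balls gives
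\begin{equation}\label{eq:crude}
t\Sigma_t\succeq e^{-C\zeta^2}I_d,\qquad\int\pi_u^2/\pi_t\ge e^{-C\zeta^2}(u/t)^{d/2}\quad(u\ge t).
\end{equation}

Now let $t\ge\tau$. By (\ref{eq:D2}), on any ball of radius $C\zeta$ the posterior density of $\sqrt tx-Z_t$ is proportional to the standard Gaussian density, up to a factor $1+O(\zeta^{-6})$. By (\ref{eq:D1}), for large $C$ the remaining region contributes at most $e^{-\zeta^2}$ to the mass, to the first four moments and to the integral in (\ref{eq:chi}) below. Hence, in the $x$ coordinates,
\begin{equation}\label{eq:moments}
\sqrt t\,\bar\theta_t=Z_t+O(\zeta^{-6}),\qquad t\Sigma_t=I_d+O(\zeta^{-6}).
\end{equation}
Fix $C_0>2$ with $\psi(1-2/C_0,0)>1+\log(1/\rho)$. A Gaussian integral gives, uniformly for $t\le u\le\min\{n,C_0t\}$,
\begin{equation}\label{eq:chi}
\log\int\pi_u^2/\pi_t=\psi\big(1-t/u,\ \sqrt{t/u}\,Z_u-Z_t\big)+o(1).
\end{equation}

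\subsection*{Part 2: Accurate moves}

On $E$ all the densities $\pi_t$ are at most $n^d$. There is therefore a family of at most $n^C$ half--spaces such that, within $\Theta$, every half--space lies between two members whose probabilities under each $\pi_t$ differ by at most $1/M$.

The \emph{test functions} for time $t$ are the functions
\[
G^2,\qquad G\,\I_H,\qquad G\,P(\sqrt u\,x),\qquad\text{with }G=\pi_u/\pi_t.
\]
Here $u$ is a time with $t\le u\le\min\{n,e^{\zeta^3}t\}$, $H$ is in the family, and $P$ is a monomial of degree between zero and four. There are at most $n^C$ of them. By (\ref{eq:D1}), $U_t-U_u\le2\zeta\sqrt{tD}+\zeta^2$. Thus every test function satisfies
\begin{equation}\label{eq:test}
|f-\pi_t(f)|\lesssim e^{tD/25}.
\end{equation}

Move $k$ is called \emph{accurate} if $|\eta_k(f)-\pi_{t_k}(f)|\le M^{-\gamma}$ for all test functions for time $t_k$. The constant $\gamma>0$ will be chosen in Part 4. Let $E_k\in\cF_k$ be the event that $E$ holds, move $k$ takes place and all earlier moves are accurate. Put $V_k=\exp(0.9\,t_kD)$.

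\begin{Lem}\label{lem:acc}
On $E_k$, with $k\ge1$, the following hold.
\begin{itemize}
\item[(i)] $|c_k-1|\le M^{-\gamma}$ and $1+1/\tau\le t_k/t_{k-1}\le e^{\zeta^3}$. If $t_{k-1}\ge\tau$, then $t_k/t_{k-1}\le C_0$. In particular $k\le\bar T$.
\item[(ii)] $K_k(x,\rmd y)=r_k(x)\delta_x(\rmd y)+J_k(x,y)\rmd y$, where $\pi_{t_k}(x)J_k(x,y)$ is symmetric, $J_k\lesssim t_k^{d/2}$, and
\begin{equation}\label{eq:J}
J_k(x,y)\lesssim t_k^{d/2}V_k(x)^{1+4\epsilon}V_k(y)^{-1-\epsilon/2},\qquad K_kV_k\lesssim V_k^{1+4\epsilon}.
\end{equation}
\item[(iii)] If $t_k\ge\tau$, then uniformly on the ball $\sqrt{t_k}|x|\le1$,
\[
r_k(x)=\sum_ip_k(i)\,r^{(i)}\big(\sqrt{t_k}\,x-Z_{t_k}\big)^m+o(1),\qquad\Phi_k(\rmd x)\gtrsim t_k^{d/2}\rmd x.
\]
\end{itemize}
If $E$ holds and all moves are accurate, then also $t_T\ge n/C_0$.
\end{Lem}
\textbf{Proof:} (i) Write $t=t_{k-1}$. By accuracy, the relative ESS on reweighting $\eta_{k-1}$ to a time $u\le e^{\zeta^3}t$ is $(1+O(M^{-\gamma}))/\int\pi_u^2/\pi_t$. By (\ref{eq:crude}) it is below $\rho$ at $u=\lfloor e^{\zeta^3}t\rfloor$, unless the data have ended. If $t\ge\tau$, the same is true at $u=\lfloor C_0t\rfloor$, by (\ref{eq:chi}). This proves the upper bounds on $t_k/t_{k-1}$ and the final assertion of the lemma. If $t\ge\tau$, (\ref{eq:D3}) and (\ref{eq:chi}) show that the relative ESS is $1-o(1)$ until time $(1+1/\tau)t$. If $t<\tau$, the lower bound holds because $t_k$ is a larger integer. Finally, $G_k$ is a test function with mean one.

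(ii) Write $t=t_k$. Accuracy and (\ref{eq:crude}) give $t\hat\Sigma\succeq e^{-C\zeta^2}I_d$, so all proposal densities are $\lesssim t^{d/2}$. Let $r_k$ be the probability of $m$ rejections. Splitting the other outcomes according to the last accepted step gives $J_k\lesssim t^{d/2}$. The symmetry holds pointwise, by detailed balance and reversal of the sequence of acceptances and rejections. Consequently
\[
J_k(x,y)\lesssim t^{d/2}\min\{1,\pi_t(y)/\pi_t(x)\}\le t^{d/2}\{\pi_t(y)/\pi_t(x)\}^{0.9(1+2\epsilon)}.
\]
Now (\ref{eq:sandwich}) gives the first bound in (\ref{eq:J}). The second follows from $t^{d/2}\int V_k^{-\epsilon/2}\le C\epsilon^{-d/2}$.

(iii) By accuracy, (\ref{eq:moments}) also holds for $\hat\theta$ and $\hat\Sigma$. In the variable $z=\sqrt tx-Z_t$, on a ball of radius $C\zeta$, the log densities of the target and the proposals are then within $O(\zeta^{-4})$ of those for a standard Gaussian target with exact moments. A proposal from the stated ball remains in this region with probability $1-o(1)$. This gives the formula for $r_k$.

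At least half of the weight before resampling lies in $\sqrt t|x|\le2\zeta$. Between any two points of this ball, each kernel has an accepted transition density of at least $e^{-C\zeta^2}t^{d/2}$. Requiring $m$ acceptances within the ball gives the bound on $\Phi_k$.\qed

\subsection*{Part 3: The sampling error of one move}

The next lemma controls the particles in the tails and very close to $\theta^*$.

\begin{Lem}\label{lem:apriori}
With high probability, for every $k$ for which $E_k$ holds and every power of two $s\in[2t_k,n]$,
\[
\Phi_k(V_k)\lesssim1,\qquad\Phi_k(e^{-sD}/\pi_{t_k})\lesssim s^{-d/2}.
\]
\end{Lem}
\textbf{Proof:} By Markov's inequality, with high probability $\eta_k(V_k)\le e^{\zeta^2}\Phi_k(V_k)$ for all moves $k\le\bar T$. On $E_k$, (\ref{eq:sandwich}) and $t_k\ge(1+1000\epsilon)t_{k-1}$ give
\[
G_kV_k^{1+4\epsilon}\lesssim\exp\big[\{(1+\epsilon)t_{k-1}-(0.1-4.6\epsilon)t_k\}D\big]\le V_{k-1}^{1-\epsilon}.
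\]
By (\ref{eq:J}) and Jensen's inequality, $\Phi_k(V_k)\le\cL\,\Phi_{k-1}(V_{k-1})^{1-\epsilon}$, with the same $\cL$ for all $k$. Since $\Phi_0(V_0)\le C$, induction gives $\Phi_k(V_k)\le\cL^{1/\epsilon}\lesssim1$.

Fix $s$ and put $F_k=e^{-sD}/\pi_{t_k}$. Let $Y_k=\Phi_k(F_k)$ if $E_k$ holds and $2t_k\le s$, and let $Y_k=0$ otherwise. In the first case $\int F_k\lesssim(st_k)^{-d/2}$, so $K_kF_k\le F_k+\cL s^{-d/2}$. Also $G_kF_k=F_{k-1}$, and $\eta_{k-1}(F_{k-1})$ has conditional mean $\Phi_{k-1}(F_{k-1})$. Therefore
\[
\E[Y_k]\le(1+2M^{-\gamma})\E[Y_{k-1}]+\cL s^{-d/2},\qquad Y_0\le Cs^{-d/2}.
\]
Since $\bar TM^{-\gamma}\to0$, this gives $\E[Y_k]\lesssim s^{-d/2}$ for $k\le\bar T$. Markov's inequality with factor $e^{\zeta^2}$, and a union bound over $k$ and $s$, complete the proof.\qed

For $u\ge t$, define $F_{t,u}=u^{d/2}e^{-0.8uD}/\pi_t$.

\begin{Lem}\label{lem:noise}
Let $\mathcal C$ be a finite class of bounded functions, determined by $\theta^*$ and the data, with $\log|\mathcal C|\lesssim1$. With high probability, for every $k$ for which $E_k$ holds, every $u\in[t_k,n]$ and every $f\in\mathcal C$,
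\[
|(\eta_k-\Phi_k)(f)|\lesssim\|f/F_{t_k,u}\|_\infty\,\min\Big\{1,\sqrt{(u/t_k)^{d/2}/M}\Big\}.
\]
\end{Lem}
\textbf{Proof:} If $u<5t_k$, put $F=V_k^{1/2}$. Otherwise choose a power of two $s\in(0.4u,0.8u]$ and put $F=s^{d/2}e^{-sD}/\pi_{t_k}$, so that $F\lesssim(u/t_k)^{d/2}$. In both cases (\ref{eq:sandwich}) and Lemma \ref{lem:apriori} give
\[
F_{t_k,u}\lesssim F,\qquad\Phi_k(F)\lesssim1,\qquad\Phi_k(F^2)\lesssim(u/t_k)^{d/2}.
\]
The functions $f/\|f/F\|_\infty$ are bounded in modulus by $F$. Hence
\[
\E\Big[\max_{f\in\mathcal C}\frac{|(\eta_k-\Phi_k)(f)|}{\|f/F\|_\infty}\,\Big|\,\cF_k\Big]
\le2\min\Big\{\Phi_k(F),\ \sqrt{2\log(2|\mathcal C|)\,\Phi_k(F^2)/M}\Big\}.
\]
The first bound is the triangle inequality. The second follows from symmetrisation and the sub--Gaussian maximal inequality for Rademacher sums. For each $k\le\bar T$ there are only $O(\log n)$ choices of $F$, so Markov's inequality with factor $e^{\zeta^2}$ applies to all of them at once.\qed

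\subsection*{Part 4: Propagation of errors}

Consider the following condition on the first $l$ moves:
\begin{equation}\label{eq:H}
\prod_{k<v<j}r_v(x)\lesssim(t_k/t_j)^{bd/2}e^{t_jD(x)/10}\qquad\text{for all }0\le k<j\le l,\ x\in\Theta.
\end{equation}

\begin{Lem}\label{lem:prop}
With high probability the following is true for all $l$ and all $b>0$. If $E_l$ and (\ref{eq:H}) hold, then every test function for time $t_l$ satisfies
\[
|\eta_l(f)-\pi_{t_l}(f)|\lesssim M^{-\min\{1/2,\,b\}}.
\]
The implied factor depends on the one in (\ref{eq:H}), but not on $l$.
\end{Lem}
\textbf{Proof:} Centre $f$ so that $\pi_{t_l}(f)=0$, and put $f_k=Q_{k+1}\cdots Q_lf$. Whichever kernels are realised, $\Phi_0(f_0)=\pi_{t_l}(f)=0$ and $\Phi_k(f_k)=\eta_{k-1}(f_{k-1})/c_k$. Thus
\begin{equation}\label{eq:tele}
\eta_l(f)=\sum_{k=0}^l\frac{(\eta_k-\Phi_k)(f_k)}{c_{k+1}\cdots c_l},
\end{equation}
and the denominators are at least $1/2$. Splitting according to the first move after $k$ at which a proposal is accepted gives
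\begin{equation}\label{eq:split}
f_k=\sum_{j=k+1}^l\frac{\pi_{t_j}}{\pi_{t_k}}\Big(\prod_{k<v<j}r_v\Big)J_jf_j
+\frac{\pi_{t_l}}{\pi_{t_k}}\Big(\prod_{k<v\le l}r_v\Big)f.
\end{equation}

These terms depend on later adaptation, so (\ref{eq:tele}) is not a martingale. However, given $\theta^*$ and the data, each term is determined by at most $\bar T$ times, at most $\bar T$ rounded parameter values and a test function. Let $\mathcal C$ contain all the terms arising from all such choices. Then $\log|\mathcal C|\le C\bar T\log n\lesssim1$, and the rest of the argument takes place on the event of Lemma \ref{lem:noise} for this class.

To bound $J_jf_j$, let $\nu_j$ be the measure with density $\pi_{t_j}\,Q_{j+1}\cdots Q_l|f|$. Reversibility gives $\nu_{j-1}=\nu_jK_j$, so all these measures have the same mass. By (\ref{eq:sandwich}) and (\ref{eq:test}), this mass and $\nu_l(V_l^{1+4\epsilon})$ are both $\lesssim1$. The spacing of the moves gives $V_{j-1}^{1+4\epsilon}\le V_j^{1-\epsilon}$. By H\"older's inequality and (\ref{eq:J}),
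\[
\nu_{j-1}(V_{j-1}^{1+4\epsilon})\le\nu_l(1)^\epsilon\,\nu_j(K_jV_j)^{1-\epsilon}\le\cL\,\nu_j(V_j^{1+4\epsilon})^{1-\epsilon}.
\]
Backward induction gives $\nu_j(V_j^{1+4\epsilon})\lesssim1$ for all $j$. By symmetry and (\ref{eq:J}),
\[
\pi_{t_j}(x)|J_jf_j(x)|\le\int\nu_j(\rmd y)J_j(y,x)\lesssim t_j^{d/2}e^{-0.9t_jD(x)}.
\]
The same bound, with $j=l$, holds for $\pi_{t_l}|f|$.

Put $R=(t_j/t_k)^{d/2}\ge1$, taking $j=l$ for the last term of (\ref{eq:split}). By (\ref{eq:H}), each term is $\lesssim R^{-b}F_{t_k,t_j}$ in modulus. By Lemma \ref{lem:noise}, its contribution to (\ref{eq:tele}) is
\[
\lesssim R^{-b}\min\{1,\sqrt{R/M}\}\le M^{-\min\{1/2,\,b\}}.
\]
There are at most $(\bar T+1)^2\lesssim1$ contributions.\qed

A crude form of (\ref{eq:H}) now closes the induction. Fix $\delta'\in(0,1]$, and let $N(x,j)$ be the number of $v\le j$ with $\sqrt{t_v}|x|>\delta'$. By Lemma \ref{lem:acc}(i), $N(x,j)\le1+2\tau\log_+(t_j|x|^2/\delta'^2)$. Therefore, for any constant $C$,
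\begin{equation}\label{eq:count}
e^{CN(x,j)}\lesssim e^{t_jD(x)/10}.
\end{equation}
By (\ref{eq:rbounds}) and Lemma \ref{lem:acc}(iii), there is a $\kappa_0>0$, depending only on the list of kernels, such that $r_v(x)\le e^{-\kappa_0}$ whenever $t_v\ge\tau$ and $\sqrt{t_v}|x|\le1$. At most $\tau+1$ moves have $t_v<\tau$, and
\[
\log(t_j/t_k)\le(j-k)\log C_0+(\tau+1)\zeta^3.
\]
Hence $E_l$ implies (\ref{eq:H}) with $b_0=2\kappa_0/(d\log C_0)$. This value does not depend on $\gamma$, so take $\gamma=\frac12\min\{1/2,b_0\}$. On the event of Lemma \ref{lem:prop}, $E_l$ then implies that move $l$ is accurate. By induction, the event
\[
E^*=E\cap\{\text{all moves are accurate}\}
\]
has probability tending to one.

\subsection*{Part 5: The sharp upper bound}

\begin{Lem}\label{lem:select}
With high probability, $p_k(i^\star)=1-o(1)$ uniformly for $\tau^2\le k\le T+1$.
\end{Lem}
\textbf{Proof:} On $E_k$, let $g_{k,i}$ be the mean reward given $\cF_k$ and the label $i$. It is at most $C$, since the weighted sample has mean $\hat\theta$ and covariance $\hat\Sigma$. The conditional second moment of the reward is $\lesssim1$, by accuracy of the fourth moments and the lower bound on $\hat\Sigma$. Chebyshev's inequality and a union bound show that, with high probability, every move satisfies
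\[
p_{k+1}(i^\star)=\frac{p_k(i^\star)(a+g_{k,i^\star})}{\sum_ip_k(i)(a+g_{k,i})}+O(M^{-1/3}).
\]
As $a>0$, the moves before time $\tau$ leave $p(i^\star)\ge e^{-C\tau}\gtrsim1$.

Let $t_k\ge\tau$. The weighted law of $z=\sqrt{t_k}x-Z_{t_k}$ is within $o(1)$ of $\N(0,I_d)$ on all half--spaces, so it converges weakly, and it has bounded fourth moments. The mean reward from $z$ is at most $C(1+|z|^2)$. As in Lemma \ref{lem:acc}(iii), it converges locally uniformly to its continuous Gaussian counterpart. Hence $g_{k,i}=g_i+o(1)$, uniformly in $k$.

Writing $q_k=p_k(i^\star)$, it follows that $q_{k+1}\ge q_k+cq_k(1-q_k)-CM^{-1/3}$. As long as $q_k\ge e^{-C\tau}$, this implies
\[
q_{k+1}\ge\min\{q_k+cq_k(1-q_k)/2,\ 1-M^{-1/4}\}.
\]
Thus $q_k$ exceeds $1/2$ after $O(\tau)$ moves, and $1-q_k$ then decreases geometrically until it is at most $M^{-1/4}$, where it remains.\qed

\begin{Lem}\label{lem:lln}
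Let $\phi(z)$ be bounded, uniformly continuous and a function of $|z|$ only, and let $\delta>0$. With high probability, for all $0\le k\le j\le T$,
\begin{align*}
\Big|\sum_{k<v\le j}\phi(Z_{t_v})-(j-k)\E[\phi(\xi)]\Big|&\le\delta(j-k)+\zeta^C,\\
\Big|\frac d2\log(t_j/t_k)-(j-k)A\Big|&\le\delta(j-k)+\zeta^C.
\end{align*}
\end{Lem}
\textbf{Proof:} Put $t_k=n$ for $k>T$. Let $\cG_k$ be generated by the observations and the run up to the end of iteration $t_k$, in the original coordinates. Unlike $\cF_k$, it does not contain $\theta^*$. Since $t_k$ is a bounded stopping time, the law of $\theta^*$ given $\cG_k$ is exactly $\pi_{t_k}$.

By Azuma's inequality, a sum of $N$ bounded martingale differences exceeds $\delta N/2+\zeta^2$ in modulus with probability at most $2e^{-c\zeta^2}$. This bound therefore holds, with high probability, simultaneously for $O(\bar T^2)$ such sums.

For the first claim, put $L=\lceil\tau\zeta\rceil$ and
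\[
\phi_k(\theta)=\phi\big(\Sigma_{t_k}^{-1/2}(\theta-\bar\theta_{t_k})\big),\qquad
\chi_k=\pi_{t_{k+L}}(\phi_k)-\pi_{t_k}(\phi_k).
\]
These do not depend on the choice of coordinates. The variable $\chi_k$ is bounded and $\cG_{k+L}$--measurable, and $\E[\chi_k|\cG_k]=0$. Along each residue class modulo $L$ it is therefore a martingale difference sequence.

Suppose that $E^*$ holds, $t_k\ge\tau$ and $k+L\le T$. Then $\pi_{t_k}(\phi_k)=\E[\phi(\xi)]+o(1)$. Also $t_{k+L}\ge e^{\zeta/2}t_k$, so $\pi_{t_{k+L}}$ puts mass $1-o(1)$ within $o(t_k^{-1/2})$ of $\theta^*$. By (\ref{eq:moments}), $\pi_{t_{k+L}}(\phi_k)=\phi(Z_{t_k})+o(1)$. Summing over the $L$ residue classes proves the first claim, as only $O(L)$ indices have been excluded.

For the second claim, let $\chi'_k=(d/2)\log\min\{t_{k+1}/t_k,C_0\}$, which is bounded and $\cG_{k+1}$--measurable. On $E^*$, only $O(\tau)$ moves have $t_k\notin[\tau,n/C_0]$, and each contributes at most $C\zeta^3$. It is therefore enough to show that, with high probability, $\E[\chi'_k|\cG_k]=A+o(1)$ uniformly over the other moves.

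By Doob's maximal inequality, with high probability $\prob(E^*|\cG_k)=1-o(1)$ for all $k$. Condition on such a $\cG_k$, and write $t=t_k$. On $E^*$, (\ref{eq:moments}) gives $Z_t=\Sigma_t^{-1/2}(\bar\theta_t-\theta^*)+o(1)$ in the original coordinates, with symmetric square roots. The standardised posterior is within $o(1)$ of $\N(0,I_d)$ in total variation, so the conditional law of $Z_t$ converges to that of $\xi$. Given $\theta^*$ as well, the later normalised scores are independent and identically distributed, with mean zero, identity covariance and uniformly bounded fourth moments. Donsker's theorem for triangular arrays gives, uniformly in the conditioning,
\[
u^{-1/2}Z_{\lfloor ut\rfloor}-Z_t\ \Longrightarrow\ \frac{\xi+W'_{u-1}}u-\xi,\qquad1\le u\le C_0,
\]
where $W'$ is a Brownian motion independent of $\xi$. The limit has covariance $(1-1/u)I_d$ between times $u\le u'$, so it has the law of $W_{1-1/u}$.

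On $E^*$, the next move occurs when (\ref{eq:chi}), with a uniform error $o(1)$, first exceeds $\log(1/\rho)$. Almost surely $\psi(s,W_s)$ exceeds this level at times arbitrarily soon after $\sigma$. If $W_\sigma\ne0$ this follows from the strong Markov property and the local oscillation of Brownian motion; if $W_\sigma=0$ it follows from the first term of $\psi$. The passage time is thus almost surely continuous under uniform perturbations of the path. Hence $t_{k+1}/t_k$ converges in conditional law to $1/(1-\sigma)<C_0$, and bounded convergence gives the claim.\qed

Suppose that $i^\star$ is a random walk kernel, and take $\phi=-m\log r^\star$. It satisfies the conditions of Lemma \ref{lem:lln}, and $\E[\phi(\xi)]=B$. Fix a small $\delta>0$. By Lemmas \ref{lem:acc}(iii) and \ref{lem:select}, there is a $\delta'>0$ such that, with high probability,
\begin{equation}\label{eq:rphi}
|\log r_v(x)+\phi(Z_{t_v})|\le\delta\qquad\text{whenever }\tau^2\le v\le T,\ \sqrt{t_v}|x|\le\delta'.
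\end{equation}
Combining this with Lemma \ref{lem:lln} and (\ref{eq:count}) proves (\ref{eq:H}), for $l=T$, with
\[
b=(B-2\delta)/(A+\delta).
\]
This can be made arbitrarily close to $\beta$. If $i^\star$ is a Liu/West kernel, then $r_v(x)=o(1)$ on the region in (\ref{eq:rphi}), and the argument of Part 4 gives (\ref{eq:H}) for every fixed $b$.

If $k$ is the last move up to time $t$, then $\hat\pi_t(H)=\eta_k(G\,\I_H)/\eta_k(G)$ with $G=\pi_t/\pi_{t_k}$. Lemma \ref{lem:prop} and the bracketing of half--spaces now prove assertion (a). Assertion (c) follows from Lemma \ref{lem:select}, and from Lemma \ref{lem:lln} with $k=0$ and $j=T$.

\subsection*{Part 6: The lower bounds}

Let $\mathcal B$ be the ball $|x|\le n^{-1/2}$, and fix $\omega\in(0,1/2)$.

\emph{Sampling error.} Let $H=\{x_1\ge0\}$. On $E_k$, with $t_k\ge n/C_0$, put
\[
f=\frac{\pi_n}{\pi_{t_k}}\{\I_H-\pi_n(H)\}.
\]
By (\ref{eq:sandwich}), $f\gtrsim1$ on $\mathcal B\cap H$, whereas $f\le0$ on $\mathcal B\setminus H$. Both sets have $\Phi_k$--probability $\gtrsim1$, by Lemma \ref{lem:acc}(iii).

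The Kolmogorov--Rogozin inequality \citep{rogozin1961} states that, if a random variable lies in each interval of length $s$ with probability at most $1-q$, then a sum of $M$ independent copies lies in any interval of length $s'\ge s$ with probability at most $Cs'/(s\sqrt{Mq})$. Here $s,q\gtrsim1$, so
\[
\prob\big(|\eta_k(f)|\le M^{-1/2-\omega}\,\big|\,\cF_k\big)\lesssim M^{-\omega}.
\]
A union bound over $k\le\bar T$ allows the choice $k=T$. Since $\hat\pi_n(H)-\pi_n(H)=(1+o(1))\eta_T(f)$ on $E^*$, with high probability
\begin{equation}\label{eq:low1}
\Delta_n\ge\tfrac12M^{-1/2-\omega}.
\end{equation}

\emph{A heavy atom.} Suppose that $\beta<1/2$, so that $i^\star$ is a random walk kernel. Choose $\delta$ small enough that $b'=(B+2\delta)/(A-\delta)$ lies in $(0,1)$. Let $k$ be the first move with $t_k\ge nM^{-2(1-\omega)/d}$. By (\ref{eq:regime}), this time is at least $n^\omega$. On $E^*$ the move exists, $k\ge\tau^2$, and $(n/t_k)^{d/2}$ is within a constant factor of $M^{1-\omega}$.

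Let $\mathcal S$ be the set of points of $\mathcal B$ occupied just after move $k$. For $j\ge k$, let $N_j$ be the number of particles in $\mathcal S$ just after move $j$. Given $\cF_j$, $N_j$ is binomial; write $\bar N_j$ for its mean. Lemma \ref{lem:acc}(iii) gives $\bar N_k=M\Phi_k(\mathcal B)\gtrsim M^\omega$. For $j>k$,
\[
\bar N_j\ge\lambda_jN_{j-1},\qquad\lambda_j=\inf_{x\in\mathcal B}G_j(x)r_j(x)/c_j.
\]
By Chebyshev's inequality and a union bound, with high probability $N_j\ge(1-M^{-\omega/8})\bar N_j$ at every such move for which $\bar N_j\ge M^{\omega/2}$.

On $\mathcal B$, (\ref{eq:D1}) gives $|U_{t_v}|\le C\zeta\sqrt{t_v/n}$, and these bounds sum to $O(\zeta\tau)$ over all moves. Thus
\[
\prod_{k<v\le j}\inf_{\mathcal B}G_v\gtrsim\frac{\pi_{t_j}(0)}{\pi_{t_k}(0)}\gtrsim(t_j/t_k)^{d/2}.
\]
The estimate (\ref{eq:rphi}) applies throughout $\mathcal B$ except at the last $O(\tau)$ moves. At those moves $r_v\ge c$ on $\mathcal B$, by (\ref{eq:rbounds}) and Lemmas \ref{lem:acc}(iii) and \ref{lem:select}. Lemma \ref{lem:lln} therefore gives, uniformly in $j$,
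\[
\prod_{k<v\le j}\lambda_v\gtrsim(t_j/t_k)^{(1-b')d/2}\ge1.
\]
Since $(1-M^{-\omega/8})^{\bar T}\to1$, induction on $j$ shows that $\bar N_j$ never falls below $M^{\omega/2}$, and that
\[
N_T\gtrsim N_kM^{(1-\omega)(1-b')}.
\]
The set $\mathcal S$ has at most $N_k$ points, so one of them carries $\gtrsim M^{(1-\omega)(1-b')}$ particles. Each of these has final normalised weight $\gtrsim1/M$, by (\ref{eq:sandwich}). Hence $\hat\pi_n$ has an atom of mass $\gtrsim M^{-b'-\omega}$.

Because $\pi_n$ has a density, $\Delta_n$ is at least half the mass of any atom. As $\delta$ and $\omega$ are arbitrary, this bound, (\ref{eq:low1}) and assertion (a) prove the limit for $\Delta_n$ and assertion (b).

The ESS rule was used only for the spacing bounds in Lemma \ref{lem:acc} and for the second claim of Lemma \ref{lem:lln}. For the deterministic schedule both are immediate, with $C_0=2\lambda$ and $A=(d/2)\log\lambda$.\qed

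\end{document}
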